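\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Impatience, Entropy and the Price of Anarchy in Closed Queueing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Impatience, Entropy and the Price of Anarchy}
\institute{}
\maketitle

\begin{abstract}
We study a fixed mass of selfish agents who move forever through a finite communicating Markov decision process, collect nonnegative rewards, and wait for shared resources in first-in-first-out fluid queues. Execution times are constant. Each agent commits to a plan that maximizes her discounted rewards, in the overtaking sense if their sum diverges. Earlier bounds on the \emph{price of anarchy} (PoA) of such games concern stationary equilibria, which need not exist. We treat all \emph{dynamic} equilibria.

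Our main tool is an entropy inequality: in equilibrium, the queues cannot produce entropy faster than the marginal cost of delay decays. Suppose that the discount function is smooth, tends to zero with a bounded discount rate, and has a negative derivative that decays subexponentially, as every power law does. Then dynamic equilibria exist, and all of them converge in time average to the stationary equilibria of the undiscounted game, even with several types of agents. With one type, the PoA is exactly $2$.

Impatience is essential for this conclusion. With no discounting, agents can circulate forever in a convoy, and the PoA with $K$ resources is exactly $K+1$. The same holds for stepwise discounting with subexponential decay. Thus $(1+t)^{-2}$ has PoA $2$, whereas $(1+\lfloor t\rfloor)^{-2}$ has PoA $K+1$.
\end{abstract}

\section{Introduction}

A driver on a ride-hailing platform waits for a customer, carries him to a random destination, decides where to wait next, and repeats. Couriers and crowd workers go through similar cycles. The population is fixed, scarce resources are rationed by queues, and each participant discounts her future income. The system as a whole is judged by its long-run output. How much output is lost to selfishness, and how does the loss depend on the way the agents discount?

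Courcoubetis and Dimakis \cite{cd20,cd23} studied agents who maximize their average reward. They characterized the stationary equilibria by a convex program and showed that their \emph{price of anarchy} (PoA) is $2$ for one type of agent and infinite for several. Li, Dimakis and Courcoubetis \cite{ldc} brought time preferences into the single-state version of the game. They found that the PoA is infinite under exponential discounting, and is $2$ under a power law $t^{-\alpha}$ provided that a stationary equilibrium exists. For $\alpha>1$ there may be none. They left open both the efficiency of the system in that case and the extension to Markov decision processes with several states.

All of these bounds assume that the queues are constant in time. We remove this assumption and allow arbitrarily many states. The queues evolve as in Vickrey's bottleneck model \cite{vickrey}, and the agents anticipate their evolution. This admits a source of inefficiency that a stationary analysis cannot detect.

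\textbf{Convoys.} The stationary bound of $2$ holds because the queues together contain at most the whole population. This remains true at each instant of a dynamic equilibrium. However, an agent visits the queues at different instants, and she may find the whole population ahead of her at each of them. The agents then travel as a convoy while almost all resources stand idle. The question is which time preferences allow this to go on forever.

Write $D(t)$ for the present value of a unit reward paid at time $t$. We call $D$ \emph{regular} if it is continuously differentiable, tends to $0$, and has a positive and bounded discount rate $-D'/D$. Its \emph{exponent} is $\kappa=\limsup_{t\to\infty}t^{-1}\log(1/|D'(t)|)$. Thus $e^{-\beta t}$ has exponent $\beta$, and power laws have exponent $0$. We assume throughout that rewards are nonnegative, execution times are constant, the decision process is communicating, and agents commit to their plans as in \cite{ldc}. Divergent utilities are compared by overtaking. We prove the following.

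\begin{itemize}
\item Dynamic equilibria exist for every continuous $D$ that tends to $0$ (Theorem~\ref{thm:exist}).

\item For regular $D$, the long-run entropy production of the queues, per agent and per unit of time, is at most $\kappa$ in every equilibrium (Theorem~\ref{thm:entropy}). The entropy production vanishes only when the queues are constant.

\item For regular $D$ with $\kappa=0$, every dynamic equilibrium converges in time average to the set of stationary equilibria of the undiscounted game. This holds even if several types of agents, with different decision processes and discount functions, share the resources (Theorem~\ref{thm:conv}). With one type, the PoA over all dynamic equilibria is exactly $2$ (Theorem~\ref{thm:poa}). For the fluid queueing model with constant execution times, this answers both questions of \cite{ldc} for every power law.

\item With no discounting, one type and $K$ resources, the PoA is exactly $K+1$. The same is true if $D$ is constant between consecutive integers and $\log(1/D(t))=o(t)$ (Theorem~\ref{thm:step}).
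\end{itemize}

Worst-case efficiency is therefore not monotone in patience. Over all games with one type, the PoA is unbounded under exponential discounting, equals $2$ under power law discounting, and is unbounded again under no discounting.

The closest work on dynamics concerns Nash flows over time \cite{ks,ccl}, in which each agent makes a single trip through an open network. For one source and one sink, convergence to a steady state was proved by Cominetti, Correa and Olver \cite{cco} and by Olver, Sering and Vargas Koch \cite{osv}. Graf, Ritter and Vargas Koch \cite{grv} proved convergence with tolls when the inflow is below capacity. Their potential contains the logarithms of the derivatives of node labels, and our argument likewise follows the logarithm of a derivative along the flow. Their labels are anchored at the sink and are bi-Lipschitz. Our game has no sink, its transitions are random, and its equilibria can fail to converge.

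Two other ideas precede ours. Bramson \cite{bramson} used an entropy built from $z\log z$ to prove convergence of first-in-first-out fluid networks with fixed routing. Our convoys show that convergence can fail once agents choose their routes. Montrucchio and Sorger \cite{ms} bounded the topological entropy of optimal policies in concave dynamic programs by the discount rate. Theorem~\ref{thm:entropy} is a statement of that kind for equilibria, and it needs no concavity.

Section~\ref{sec:model} defines the game. Section~\ref{sec:smooth} treats existence, stability and the PoA under smooth discounting. Section~\ref{sec:step} treats stepwise discounting and no discounting, and Section~\ref{sec:concl} lists open questions. Complete proofs are in the appendices.

\section{Game Model}\label{sec:model}

There are $K\ge1$ resources, and resource $l$ is supplied at rate $b_l\in(0,\infty)$. The agents are nonatomic and belong to finitely many types $c$. Type $c$ has mass $m_c>0$, a finite set of states $S_c$ and a finite set of actions $A_c$. We write $S$ and $A$ for the disjoint unions of these sets, and $m=\sum_cm_c$.

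An action $a\in A_c$ is available in one state $o(a)\in S_c$. An agent who takes it first queues for one unit of resource $l(a)\in\{0,1,\dots,K\}$, where $l(a)=0$ means that no resource is needed. She then spends an execution time $t_a>0$. At its end she receives a reward $r_a\ge0$ and moves to state $j\in S_c$ with probability $p_a(j)$.

\begin{assumption}\label{ass}
Every state has an action. For each type, some action has a positive reward, and every state can be reached from every other with positive probability by a suitable sequence of actions.
\end{assumption}

Any number of actions, of any types, may share a resource. A task that needs several units of several resources, collected one after another, is a chain of actions of which only the last is rewarded. Random execution times with finite support can also be encoded with extra states. With one state and one resource per action, we obtain the dynamic version of the constant action execution time model of \cite{ldc}.

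The initial condition consists of a time $T_0>0$, bounded measurable densities $\rho_i\ge0$ on $[0,T_0]$, and waiting times $w(0)\in[0,T_0]^K$. A mass $\rho_i(s)\dif s$ makes its first decision in state $i$ at time $s$, and $\sum_{i\in S_c}\int\rho_i=m_c$. The vector $w(0)$ describes any backlog from before time $0$. A \emph{game} consists of all the data above and always satisfies Assumption~\ref{ass}. Discount functions are specified separately.

\subsection{Sojourn Times}

A \emph{plan} $\sigma$ assigns to each finite sequence of states $(i_0,\dots,i_k)$ an action available in $i_k$. The set $\Sigma$ of plans is a countable product of finite sets, so it is compact and metrizable. A \emph{profile} is a measure $\pi$ on $S\times[0,T_0]\times\Sigma$ whose marginal on the first two coordinates is $\rho$.

A triple $z=(i,s,\sigma)$ generates random states $i_0=i,i_1,\dots$ and actions $a_0,a_1,\dots$, with expectation $\E_z$. We write $\langle\,\cdot\,\rangle=\int\E_z[\,\cdot\,]\,\pi(\dif z)$ for totals over the population. Let $w_l(t)\ge0$ be the wait of an agent who joins queue $l$ at time $t$, with $w_0\equiv0$. The decision times of an agent are
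\begin{equation}\label{eq:times}
\theta_0=s,\quad \theta_{k+1}=Y_{a_k}(\theta_k),\qquad\text{where } Y_a(t)=X_{l(a)}(t)+t_a,\quad X_l(t)=t+w_l(t).
\end{equation}
The cumulative inflows to action $a$ and to queue $l$ are
\begin{equation}\label{eq:flows}
F_a(t)=\Big\langle\sum_k\mathbf 1\{a_k=a,\ \theta_k\le t\}\Big\rangle,\qquad \Phi_l=\sum_{a:\,l(a)=l}F_a .
\end{equation}
Queue $l\ge1$ is served in order of arrival at rate $b_l$, and unused supply is lost:
\begin{equation}\label{eq:queue}
X_l(t)=\frac{\Phi_l(t)}{b_l}+\max\Big\{w_l(0),\ \sup_{0\le u\le t}\Big(u-\frac{\Phi_l(u)}{b_l}\Big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:load}
For every profile, \eqref{eq:times}--\eqref{eq:queue} have a unique solution $(F,w)$. It is locally Lipschitz, and $\pi\mapsto w$ is continuous from weak to locally uniform convergence. Moreover:
\begin{enumerate}
\item[(a)] $X_l$ is nondecreasing. Almost everywhere, $\Phi_l'\le b_lX_l'$, with equality where $w_l>0$, and $X_l'=1$ where $w_l=0$.
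\item[(b)] $w_l(t)\le T_0+m/b_l$ for all $t$, and $b\cdot w(t)\le m$ for $t\ge T_0$.
\item[(c)] For a constant $C$ depending only on the game, and for all $T$, $j$ and $l$,
\begin{gather*}
\Big|\sum_{a:\,o(a)=j}F_a(T)-\sum_ap_a(j)F_a(T)\Big|\le m,\qquad \Phi_l(T)\le b_lT+C,\\
\sum_at_aF_a(T)+\int_0^Tb\cdot w(t)\,\dif t\le mT+C .
\end{gather*}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:load}. Every sojourn time $Y_a(t)-t$ thus lies between $\delta=\min_at_a$ and $\bar\tau=\max_at_a+T_0+m/\min_lb_l$.

\subsection{Dynamic and Stationary Equilibria}

Each type has a nonincreasing \emph{discount function} $D_c:[0,\infty)\to(0,1]$. We drop the index $c$ when the type is fixed. The utility collected before time $T$ is
\[
U_T(i,s,\sigma)=\E_{(i,s,\sigma)}\sum_kr_{a_k}D(\theta_{k+1})\mathbf 1\{\theta_{k+1}<T\}.
\]

\begin{definition}\label{def:eq}
Given $w$, a plan $\sigma$ is \emph{optimal} from $(i,s)$ if no plan $\sigma'$ overtakes it, that is, if none satisfies $\liminf_{T\to\infty}[U_T(i,s,\sigma')-U_T(i,s,\sigma)]>0$. A profile $\pi$ is a \emph{dynamic equilibrium} if, for $\pi$-almost every $(i,s,\sigma)$, the plan $\sigma$ is optimal from $(i,s)$ given the waiting times generated by $\pi$.
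\end{definition}

If $D$ is integrable, an optimal plan is just one that maximizes expected total utility. Otherwise we are using Brock's weak maximality \cite{brock}. This is finer than the comparison of leading terms that \cite{ldc} uses for $\alpha\le1$; see the end of Section~\ref{sec:step}.

\begin{definition}
A discount function is \emph{regular} if it is continuously differentiable, tends to $0$, and satisfies $0<-D'\le\bar\beta D$ for some constant $\bar\beta$. Its \emph{exponent} is $\kappa=\limsup_{t\to\infty}t^{-1}\log(1/|D'(t)|)$.
\end{definition}

Regular functions of exponent $0$ include $(1+t)^{-\alpha}$ for $\alpha>0$, $\exp(-(1+t)^\gamma)$ for $0<\gamma<1$, and every mixture of exponentials whose rates lie in $(0,\bar\beta]$ and have $0$ in their support. The power law $t^{-\alpha}$ is also covered. No reward is paid before time $\delta$, so in any given game we may alter this function on $[0,\delta)$ and rescale it to make it regular.

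We next recall the stationary notion of \cite{cd20,cd23}. A \emph{circulation} of type $c$ is a vector $y\in\R_+^A$, supported on $A_c$, with $\sum_{a:\,o(a)=j}y_a=\sum_ap_a(j)y_a$ for all $j$. The load of $y\in\R_+^A$ on resource $l$ is $(Qy)_l=\sum_{a:\,l(a)=l}y_a$. For $w\in\R_+^K$ put $\tau_a(w)=t_a+w_{l(a)}$, and let
\[
g_c(w)=\max\Big\{\frac{r\cdot y}{\tau(w)\cdot y}:\ y\neq0\text{ is a circulation of type }c\Big\}
\]
be the best reward rate against constant waiting times $w$.

\begin{definition}\label{def:stat}
A \emph{stationary equilibrium of the undiscounted game} is a pair $(x,w)\in\R_+^A\times\R_+^K$ such that
\begin{enumerate}
\item[(a)] the restriction $x^c$ of $x$ to each $A_c$ is a circulation with $\tau(w)\cdot x^c=m_c$ and $r\cdot x^c=m_cg_c(w)$;
\item[(b)] $(Qx)_l\le b_l$ for every $l$, with equality if $w_l>0$.
\end{enumerate}
We denote by $\mathcal X^\dagger$ and $\mathcal W^\dagger$ the sets of vectors $x$ and $w$ that occur in such pairs.
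\end{definition}

\begin{lemma}\label{lem:stat}
The set $\mathcal W^\dagger$ is nonempty and consists of the minimizers over $\R_+^K$ of
\[
\Psi(w)=\sum_cm_c\log g_c(w)+b\cdot w .
\]
On $\mathcal W^\dagger$, each $g_c$ takes a single value $g_c^\dagger>0$, and $b\cdot w$ is constant.
\end{lemma}

This is the dual form of \cite[Theorem 1 and Corollary 1]{cd20}. Appendix~\ref{app:stat} gives a short proof for completeness.

\subsection{Social Optimum and Price of Anarchy}

Let $R_c(T)$ be the total undiscounted reward paid to type $c$ before time $T$. The \emph{social welfare} of a profile is $\SW(\pi)=\liminf_{T\to\infty}\sum_cR_c(T)/T$.

With several types, even the stationary PoA is infinite \cite{cd20}, so we define the PoA for one type only. As in \cite{ldc}, the benchmark is the best stationary use of at most $m$ agents:
\[
\OPT=\max\Big\{r\cdot y:\ y\text{ is a circulation},\ Qy\le b,\ \sum_at_ay_a\le m\Big\}.
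\]
By Lemma~\ref{lem:load}(c), every limit point of $F(T)/T$ is feasible for this program, so no profile has welfare above $\OPT$. We set
\[
\PoA(D,K)=\sup\frac{\OPT}{\SW(\pi)},
\]
where the supremum is over all games with one type and $K$ resources, and all their dynamic equilibria $\pi$ under $D$.

\section{Smooth Discounting}\label{sec:smooth}

In what follows, $C$ denotes a constant that may change from line to line. It depends only on the game and, where regularity is assumed, on $\bar\beta$. It depends neither on the profile nor on any other feature of the discount functions.

\subsection{Existence of Dynamic Equilibrium}

Although utilities may be infinite, the problem of a single agent has a relative value function.

\begin{lemma}\label{lem:value}
Fix a type, any discount function $D$, and a profile. There are nonincreasing functions $V_i:[0,\infty)\to\R$, one for each state of this type, with the following properties.
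\begin{enumerate}
\item[(a)] The gaps
\[
\gamma_a(t)=V_{o(a)}(t)-r_aD(Y_a(t))-\sum_jp_a(j)V_j(Y_a(t))
\]
satisfy $\min_{a:\,o(a)=i}\gamma_a(t)=0$ for all $i$ and $t$.
\item[(b)] $|V_i(t)-V_j(t')|\le C(1+t'-t)D(t)$ for all $i,j$ and $t\le t'$.
\item[(c)] If $\sigma$ is optimal from $(i,s)$ and $T>s$, then $|U_T(i,s,\sigma)-V_i(s)+V_i(T)|\le CD(T)$.
\item[(d)] If $D$ tends to $0$, a plan is optimal if and only if almost surely $\gamma_{a_k}(\theta_k)=0$ for all $k$.
\item[(e)] If $D$ is continuous and tends to $0$, then $V_i(t)$ can be chosen jointly continuous in $t$ and the profile.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:exist}
If every $D_c$ is continuous and tends to $0$, then every game has a dynamic equilibrium.
\end{theorem}

\emph{Sketch of Proof}: By parts (d) and (e) of Lemma~\ref{lem:value}, optimality is the vanishing of a continuous function of the plan and the profile. A fixed point theorem then applies. The lemma and the theorem are proved in Appendix~\ref{app:value}.\qed

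\subsection{Stability}

Let $h(z)=z\log z-z+1$, with $h(0)=1$. This function is nonnegative and vanishes only at $z=1$. The \emph{entropy produced} by the queues up to time $T$ is
\[
\mathcal E(T)=\sum_{l=1}^Kb_l\int_0^Th\big(1+w_l'(t)\big)\,\dif t .
\]
An \emph{envelope} of the discount functions is a concave nondecreasing function $\Lambda:[0,\infty)\to[1,\infty)$ such that $|D_c'(t)|\ge e^{-\Lambda(t)}$ for all $c$ and $t$. If all exponents are at most $\kappa<\infty$, there is an affine envelope of slope $\kappa+\eta$ for each $\eta>0$. The infimum of these is an envelope with $\limsup_T\Lambda(T)/T\le\kappa$. Power laws have an envelope with $\Lambda(T)=O(\log T)$.

\begin{theorem}\label{thm:entropy}
Let the discount functions be regular with envelope $\Lambda$. Every dynamic equilibrium satisfies
\[
\mathcal E(T)\le m\,\Lambda(T+C)+C\qquad\text{for all }T\ge T_0 .
\]
In particular, if all exponents are at most $\kappa$, then $\limsup_{T\to\infty}\mathcal E(T)/(mT)\le\kappa$.
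\end{theorem}

\emph{Sketch of Proof}: An infinitesimal delay in joining queue $l$ is multiplied by $X_l'=1+w_l'$ on leaving it. Let $J$ be the product of these factors along an agent's trajectory up to time $T$. A nonempty queue receives agents at rate $b_lX_l'$, so more agents meet the large factors than the small ones. As a result, $\langle\log J\rangle$ equals $\mathcal E(T)$ up to a bounded term.

On the other hand, an initial delay $\dif s$ postpones a reward due near time $T$ by $J\dif s$. This costs an amount of order $J|D'(T)|\dif s$, and an optimizing agent cannot recover a first-order loss by changing her plan. Since the value function is monotone and finite, these costs have a bounded total over the population. So $\log J$ cannot exceed $\log(1/|D'(T)|)$ by much on average. Appendix~\ref{app:entropy} gives the full proof, including the treatment of actions that pay nothing.\qed

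When $\kappa=0$, the queues are therefore almost constant on most time windows of any fixed length. This determines the long-run outcome of the game.

\begin{theorem}\label{thm:conv}
Let the discount functions be regular with envelope $\Lambda$. In every dynamic equilibrium, for every type $c$ and all $T\ge1$,
\[
\Big|\frac{R_c(T)}{T}-m_cg_c^\dagger\Big|\le C\Big(\frac{\Lambda(T)}{T}\Big)^{1/8}.
\]
If all exponents are $0$, then as $T\to\infty$,
\[
\frac{R_c(T)}T\to m_cg_c^\dagger,\qquad
\frac1T\int_0^T\dist\big(w(t),\mathcal W^\dagger\big)\,\dif t\to0,\qquad
\dist\Big(\frac{F(T)}T,\mathcal X^\dagger\Big)\to0 .
\]
\end{theorem}

\emph{Sketch of Proof}: On a window where $w$ and $\log D_c$ vary little, an optimal agent earns nearly $g_c(w)$ per unit of time, or more. The dual variables of a stationary equilibrium bound the earnings from above. The two bounds are compatible only if $w(t)$ nearly minimizes $\Psi$ most of the time. See Appendix~\ref{app:conv}.\qed

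For exponent $0$, the long-run income of each type is thus independent of the initial condition, of the equilibrium selected, and of the particular discount functions.

\subsection{Price of Anarchy}

\begin{theorem}\label{thm:poa}
Consider one type of agent with a regular discount function $D$.
\begin{enumerate}
\item[(a)] If $\Lambda$ is an envelope of $D$, every dynamic equilibrium satisfies
\[
\frac{R(T)}T\ge\frac{\OPT}2-C\Big(\frac{\Lambda(T)}T\Big)^{1/4}\qquad\text{for all }T\ge1 .
\]
\item[(b)] If $D$ has exponent $0$, then $\PoA(D,K)=2$ for every $K$.
\item[(c)] If $\inf_t|D'(t)|/D(t)>0$, then $\PoA(D,K)=\infty$ for every $K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:poa}. The lower bounds in (b) and (c) adapt the two-action examples of \cite{cd20,ldc}. Part (a) also limits the damage that exponential discounting can do in a given game with several states.

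\begin{corollary}
For each game with one type there is a constant $C$ such that, for every $\beta\in(0,1]$, every dynamic equilibrium under $D(t)=e^{-\beta t}$ satisfies $\SW\ge\OPT/2-C\beta^{1/4}$.
\end{corollary}

This follows from (a) with $\bar\beta=1$ and $\Lambda(t)=\beta t+1+\log(1/\beta)$.

\section{Stepwise Discounting and No Discounting}\label{sec:step}

Call $D$ \emph{stepwise} if it is constant on $[n,n+1)$ for every integer $n\ge0$. Such an agent cares about the day on which she is paid but not about the hour. No discounting, $D\equiv1$, is a special case. The marginal cost of delay is now zero almost everywhere, so the mechanism of Theorem~\ref{thm:entropy} is absent.

\subsection{Example of a Convoy}\label{sec:convoy}

Fix an integer $B>K$. There is one type, of mass $1$. Its states are the integers modulo $K$, and each state has its own resource, supplied at rate $1$. State $i$ has $B$ \emph{ring actions} $j=0,\dots,B-1$. Action $j$ uses the resource of state $i$, has execution time $1-j/B$, and leads to state $i+1$. The ring actions that lead to state $0$ pay $1$, and the others pay nothing. State $0$ also has an \emph{outside action}, which needs no resource, takes time $K$, pays $1$, and returns to state $0$. The queues start empty, and the agents start in state $0$ at times spread uniformly over $[0,1/B)$.

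In the \emph{convoy profile}, the agent who starts at time $u_0/B$ takes ring action $\lfloor Bu_n\rfloor$ at her decision number $n$, where $u_{n+1}=Bu_n-\lfloor Bu_n\rfloor$. Each $u_n$ is uniform on $[0,1)$ across the population. We claim that
\begin{equation}\label{eq:convoy}
\theta_n=n+u_n/B .
\end{equation}
Suppose that this holds up to index $n$. Then the population reaches the queue of state $n\bmod K$ at rate $B$ during $[n,n+1/B)$. That queue is empty at time $n$ and again at time $n+1$, and the agent leaves it at time $n+u_n$. Her next decision is at time $n+u_n+1-\lfloor Bu_n\rfloor/B=n+1+u_{n+1}/B$, as claimed.

Each queue spreads the convoy out, and the choice of actions gathers it again, since those who leave early take the slow actions. Only one resource works at any time. Every agent is paid once per $K$ time units, so $\SW=1/K$.

A planner can instead send a flow of rate $1$ around the fastest ring actions. This occupies a mass $K/B$, and the remaining agents can take the outside action. Hence
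\begin{equation}\label{eq:ratio}
\OPT\ge1+\frac{1-K/B}K,\qquad\frac{\OPT}{\SW}\ge K+1-\frac KB .
\end{equation}

\subsection{Price of Anarchy}

\begin{theorem}\label{thm:step}
If $\log(1/D(t))=o(t)$, then $\PoA(D,K)\le K+1$. If $D$ is stepwise, then $\PoA(D,K)\ge K+1$. In particular, $\PoA(D,K)=K+1$ for $D\equiv1$ and for $D(t)=(1+\lfloor t\rfloor)^{-\alpha}$ with $\alpha>0$.
\end{theorem}

\emph{Sketch of Proof}: After time $T_0$, each queue holds at most the whole population. This gives the upper bound. For the lower bound, an agent who hurries ahead of the convoy runs into its tail and cannot pass it. If a lap lasts one day, she can be paid earlier in the day but never on an earlier day. See Appendix~\ref{app:step}.\qed

The functions $(1+t)^{-2}$ and $(1+\lfloor t\rfloor)^{-2}$ are both integrable, and their ratio tends to $1$. Their prices of anarchy are nevertheless $2$ and $K+1$. The asymptotic size of $D$ therefore does not determine the PoA.

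The proof also shows that, under any discount function, an agent gains at most a bounded amount by leaving the convoy. If divergent utilities were compared only by their leading terms, the convoy would be an equilibrium for every power law with $\alpha\le1$. For these power laws, Theorem~\ref{thm:poa} thus relies on agents not ignoring a bounded gain. For $\alpha>1$ the issue does not arise.

\section{Conclusions}\label{sec:concl}

In closed queueing games, the bound of $2$ for power law discounting has two causes. Discounting fades over time, so agents eventually pursue reward rates. It never disappears, so agents keep reacting to small delays, and this prevents lasting oscillation of the queues. Exponential discounting lacks the first property, and stepwise or no discounting lacks the second. In either case no constant bounds the PoA.

Several questions remain. We prove convergence in time average, and do not know whether $\dist(w(t),\mathcal W^\dagger)$ itself tends to $0$ for power laws. We do not claim that the powers $1/4$ and $1/8$ are optimal, or that the entropy bound is attained under exponential discounting. Load-dependent execution times, other queue disciplines, and agents who cannot commit to a plan are not covered.

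\appendix

\section{Proof of Lemma \ref{lem:load}}\label{app:load}

Suppose first that $\Phi_l$ is nondecreasing and Lipschitz on an interval starting at $0$, with $\Phi_l(0)=0$. By \eqref{eq:queue}, $X_l$ is Lipschitz there and $X_l(t)\ge t$. The function $X_l-\Phi_l/b_l$ is nondecreasing, and it is locally constant where $X_l(t)>t$. Also $w_l'=0$ almost everywhere on $\{w_l=0\}$. This gives (a) on that interval.

\emph{Existence and uniqueness.} We show by induction on $n$ that the equations have a unique solution on $[0,n\delta)$, with Lipschitz constants independent of $\pi$. Only first decisions occur before time $\delta$, and their density is at most $\sum_i\rho_i$. This settles $n=1$.

Suppose that the claim holds for $n$. If $\theta_{k+1}<(n+1)\delta$, then $\theta_k<n\delta$. So all decision times in $[0,(n+1)\delta)$ are determined by $w$ on $[0,n\delta)$. They determine $F$ on $[0,(n+1)\delta)$, consistently with its earlier values. On this interval, the measure $\sum_a\dif F_a$ is at most $\sum_i\rho_i\,\dif t$ plus the sum over $a$ of the images of $\dif F_a|_{[0,n\delta)}$ under $Y_a$. If $l(a)=0$, this image is a translate and has bounded density. If $l(a)=l\ge1$, its density is at most $b_l$, because $F_a(v)-F_a(u)\le b_l(X_l(v)-X_l(u))$ for $u\le v$. Hence $F$ is Lipschitz on $[0,(n+1)\delta)$, and \eqref{eq:queue} extends $w$.

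\emph{Continuity.} Let $\pi^n\to\pi$ weakly. By the Arzel\`a--Ascoli theorem, every subsequence of the solutions $(F^n,w^n)$ has a further subsequence that converges locally uniformly. Its limit $(F,w)$ satisfies \eqref{eq:queue}. Let $\psi$ be continuous with compact support. Since $\theta_k\ge k\delta$, the function $z\mapsto\E_z\sum_k\mathbf 1\{a_k=a\}\psi(\theta_k)$ is a finite sum over histories of bounded length. It is continuous in $z$, and its version for $w^n$ converges uniformly to its version for $w$. So \eqref{eq:flows}, tested against $\psi$, passes to the limit. By uniqueness, $(F,w)$ is the solution for $\pi$.

\emph{Part (b).} Fix $l$ and $t$. Let $s$ be the last time in $[0,t]$ with $X_l(s)\le t$, or $s=0$ if there is none. On $(s,t]$ we have $X_l>t$, and hence $w_l>0$. Therefore
\[
b_l\big(X_l(t)-X_l(s)\big)=\Phi_l(t)-\Phi_l(s).
\]
The right side is the mass of agents who are waiting for $l$ at time $t$, and these masses sum over $l$ to at most $m$. If $t\ge w_l(0)$, then $X_l(s)=t$ and the left side is $b_lw_l(t)$. Otherwise $X_l(s)=w_l(0)\le T_0$. Both claims follow.

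\emph{Part (c).} We have $\sum_ap_a(j)F_a(T)=\langle\sum_k\mathbf 1\{\theta_k\le T,\ i_{k+1}=j\}\rangle$. For each agent, this count differs by at most $1$ from $\sum_k\mathbf 1\{\theta_k\le T,\ i_k=j\}$. This proves the first inequality. The second follows from (a) and (b).

The sojourns that an agent starts by time $T$ last at most $T+\bar\tau$ in total, so
\[
\sum_at_aF_a(T)+\sum_l\int_0^Tw_l\Phi_l'\,\dif t\le m(T+\bar\tau).
\]
By (a), $w_l\Phi_l'=b_lw_l+b_lw_lw_l'$ almost everywhere. The last term integrates to $b_l(w_l(T)^2-w_l(0)^2)/2$, which is bounded. This proves the third inequality.\qed

\section{Proof of Lemma \ref{lem:stat}}\label{app:stat}

By Assumption~\ref{ass}, choosing actions uniformly at random gives an irreducible chain on $S_c$. Its stationary distribution yields a circulation that is positive on all of $A_c$. Hence $g_c(w)\ge1/(C(1+|w|))$. Thus $\Psi$ is coercive.

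The maximum defining $g_c$ is attained at a vertex $y$, with $r\cdot y>0$, of the polytope of circulations with $\sum_ay_a=1$. On this polytope $\tau(w)\cdot y\ge\delta$. It follows that $g_c$ is bounded and Lipschitz on $\R_+^K$, so $\Psi$ has a minimizer. It also follows that $\log g_c$ is the maximum of finitely many smooth convex functions $\log(r\cdot y)-\log(\tau(w)\cdot y)$. Its subdifferential is the convex hull of the active gradients, which is
\[
\{-Qy:\ y\text{ is a circulation of type }c,\ \tau(w)\cdot y=1,\ r\cdot y=g_c(w)\}.
\]
The subgradients of $\Psi$ at $w$ are therefore the vectors $b-Qx$ with $x$ as in Definition~\ref{def:stat}(a). The condition for $w$ to minimize $\Psi$ over $\R_+^K$ is then Definition~\ref{def:stat}(b).

Finally, $1/g_c$ is a minimum of affine functions and so is concave, while $-\log$ is decreasing and strictly convex. If $g_c$ differed at two minimizers, $\Psi$ would be smaller at their midpoint. So every $g_c$ is constant on the minimizers, and hence so is $b\cdot w$.\qed

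\section{Proofs of Lemma \ref{lem:value} and Theorem \ref{thm:exist}}\label{app:value}

Let $\bar r=\max_ar_a$ and $L_0=|S|\bar\tau$. Let $p_0$ be the smallest positive transition probability raised to the power $|S|$. An agent can \emph{aim} at a state $j$ of her type as follows. She follows a shortest path of possible transitions to $j$, and stops when she reaches $j$ or leaves the path. This takes at most $|S|-1$ actions and ends in $j$ with probability at least $p_0$.

\subsection*{Proof of Lemma \ref{lem:value}}

\emph{Parts (a) and (b).} For any starting time $t\ge0$, let $V_i^T(t)=\max_\sigma U_T(i,t,\sigma)$. Only boundedly many decisions matter, so backward induction shows that $V^T$ satisfies (a) with $D\mathbf 1_{[0,T)}$ in place of $D$. The law of the states and actions under a plan does not depend on the starting time, and each $Y_a$ is nondecreasing. Since rewards are nonnegative, $V_i^T$ is nonincreasing. It vanishes on $[T,\infty)$.

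Let $\overline V=\max_iV_i^T$ and $\underline V=\min_iV_i^T$. The Bellman equation gives $\overline V(t)\le\bar rD(t)+\overline V(t+\delta)$, so
\begin{equation}\label{eq:drop}
\overline V(t)-\overline V(t')\le\bar r\big(1+(t'-t)/\delta\big)D(t)\qquad(t\le t').
\end{equation}
Aiming at a state $j$ that maximizes $V_j^T(t+L_0)$ gives
\[
\underline V(t)\ge p_0\overline V(t+L_0)+(1-p_0)\underline V(t+L_0).
\]
So $\Delta=\overline V-\underline V$ satisfies $\Delta(t)\le CD(t)+(1-p_0)\Delta(t+L_0)$. Iterating gives $\Delta(t)\le CD(t)/p_0$. Together with \eqref{eq:drop}, this proves (b) for $V^T$, uniformly in $T$.

Fix a state $i^\circ$. The functions $V_i^T-V_{i^\circ}^T(0)$ are monotone and locally uniformly bounded. By Helly's selection theorem, they converge at every point along some sequence $T\to\infty$. The limits $V_i$ are nonincreasing and satisfy (a), (b) and $V_{i^\circ}(0)=0$.

\emph{Parts (c) and (d).} Fix $(i,s,\sigma)$ and $T>s$. Let $N=\min\{k:\theta_k\ge T\}$, which is a bounded stopping time, and let $G_T(\sigma)=\E\sum_{k<N}\gamma_{a_k}(\theta_k)$. By the definition of the gaps and optional stopping,
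\[
V_i(s)=G_T(\sigma)+\E\Big[\sum_{k<N}r_{a_k}D(\theta_{k+1})+V_{i_N}(\theta_N)\Big].
\]
We have $\theta_N\in[T,T+\bar\tau]$, and only the last reward in the sum is missing from $U_T$. So (b) gives
\begin{equation}\label{eq:regret}
\big|U_T(i,s,\sigma)-V_i(s)+V_i(T)+G_T(\sigma)\big|\le C_1D(T)
\end{equation}
for a constant $C_1$ depending only on the game.

The quantity $G_T(\sigma)$ is nonnegative and nondecreasing in $T$. Given $(i,s)$, the rule ``take the first action with zero gap'' defines a \emph{greedy} plan, for which $G_T\equiv0$. If the greedy plan does not overtake $\sigma$, then \eqref{eq:regret} forces $\lim_TG_T(\sigma)\le2C_1\lim_TD(T)$. In particular $G_T(\sigma)\le2C_1D(T)$ for every $T$, which proves (c). If $D$ tends to $0$, we get $G_T(\sigma)\equiv0$. Conversely, if $D$ tends to $0$ and $G_T(\sigma)\equiv0$, then \eqref{eq:regret} shows that no plan overtakes $\sigma$. This proves (d).

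\emph{Part (e).} Let $\tilde V_i^T(s)$ be the optimal value when a reward at time $t$ has weight $D(t)\min\{1,(T+1-t)^+\}$. This is a maximum of finitely many functions that are continuous in $(s,\pi)$, by Lemma~\ref{lem:load}. Also $|\tilde V_i^T-V_i^T|\le CD(T)$. Maximizing over $\sigma$ in \eqref{eq:regret} and using (b) gives
\[
|\tilde V_i^T(s)-V_i(s)+V_{i^\circ}(T)|\le CD(T)\qquad(s<T).
\]
Hence $\tilde V_i^T(s)-\tilde V_{i^\circ}^T(0)\to V_i(s)$, uniformly in $\pi$ and locally uniformly in $s$. The limit is therefore jointly continuous.\qed

\subsection*{Proof of Theorem \ref{thm:exist}}

We use the distributional argument of Mas-Colell \cite{mascolell}. The profiles form a nonempty, convex, weakly compact set. Define
\[
f(z,\pi)=\sum_k2^{-k}\,\E_z\min\{1,\gamma_{a_k}(\theta_k)\},
\]
where the gaps and times are those generated by $\pi$. By Lemmas~\ref{lem:load} and~\ref{lem:value}(e), $f$ is continuous. By Lemma~\ref{lem:value}(d), it vanishes exactly when the plan in $z$ is optimal.

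Let $\mathcal B(\pi)$ be the set of profiles $\pi'$ with $\int f(z,\pi)\,\pi'(\dif z)=0$. This set is convex. It is nonempty because the greedy plan is a Borel function of $(i,s)$. The graph of $\mathcal B$ is closed because $f$ is continuous on a compact space. A correspondence with closed graph and nonempty convex values, from a compact convex subset of a locally convex Hausdorff space to itself, has a fixed point \cite{glicksberg}. A fixed point of $\mathcal B$ is a dynamic equilibrium.\qed

\section{Proof of Theorem \ref{thm:entropy}}\label{app:entropy}

Fix $T\ge T_0$. For each agent let
\[
N=\min\{k:\theta_k\ge T\},\qquad N^+=\min\{k>N:r_{a_{k-1}}>0\},\qquad H=\theta_{N^+}-T .
\]
We first show that an optimal agent does not wait long for her next reward.

\begin{lemma}\label{lem:recur}
If $D$ is regular and the plan in $z$ is optimal, then $\E_zH^2\le C$.
\end{lemma}

\begin{proof}
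Now let $\overline V=\max_iV_i$ and $\underline V=\min_iV_i$. By Lemma~\ref{lem:value}(b), $\overline V-\underline V\le C_2D$ for a constant $C_2$. Choose an action $a^*$ of the agent's type with reward $r^*>0$. Choose an integer $n$ with $(n-1)p_0r^*\ge C_2$, and put $L=nL_0$.

Starting from state $i$ at time $t$, an agent can make $n$ successive attempts. In each she aims at $o(a^*)$ and takes $a^*$ if she gets there. An attempt lasts at most $L_0$ and succeeds with probability at least $p_0$. Since the gaps are nonnegative and $V$ is nonincreasing,
\[
V_i(t)\ge p_0r^*\sum_{j=1}^nD(t+jL_0)+\underline V(t+L)\ge p_0r^*D(t+L_0)+\overline V(t+L).
\]

Now condition on a history of positive probability that brings the optimal agent to a decision at $(i,t)$. Let $q$ be the conditional probability that she starts an action with positive reward during $[t,t+L)$. All her gaps vanish. Stopping at her first decision at or after $t+L$ gives
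\[
V_i(t)\le q\,\bar r(1+L/\delta)D(t)+\overline V(t+L).
\]
Regularity gives $D(t+L_0)\ge e^{-\bar\beta L_0}D(t)$. Hence
\[
q\ge q_0:=\frac{p_0r^*e^{-\bar\beta L_0}}{\bar r(1+L/\delta)}>0 .
\]
Apply this at time $\theta_N\le T+\bar\tau$, then at the first decision at least $L$ later, and so on. We obtain $\Pr(H>j(L+\bar\tau)+2\bar\tau)\le(1-q_0)^j$ for all $j$.\qed
\end{proof}

Fix a dynamic equilibrium. Write $d=-D'$, where $D$ is the discount function of the agent under consideration.

\emph{Step 1: the marginal value of time.} Monotone functions have a finite derivative almost everywhere. Let $\mathcal N$ be a Borel null set that contains $0$ and all points at which some $V_j$ or some $X_l$ has none. Each $F_a$ is absolutely continuous, so by \eqref{eq:flows} almost every agent almost surely has no decision time in $\mathcal N$. Define
\[
\lambda_j=-V_j'\ge0,\qquad\xi_k=X_{l(a_k)}'(\theta_k),\qquad J_k=\prod_{n<k}\xi_n .
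\]
If $l(a_k)=0$, then $\xi_k=1$. Since $\Phi_l'\le b_lX_l'$, we have $\xi_k>0$ almost surely. For the same reason, every measurable $\psi\ge0$ satisfies
\begin{equation}\label{eq:inverse}
\Big\langle\sum_{k:\,l(a_k)\ne0}\frac{\psi(\theta_k)}{\xi_k}\Big\rangle
=\sum_{l=1}^K\int_{\{\Phi_l'>0\}}\psi\,\frac{\Phi_l'}{X_l'}\,\dif t\le\sum_{l=1}^Kb_l\int_0^\infty\psi\,\dif t .
\end{equation}

The function $\gamma_{a_k}$ is nonnegative, and it vanishes at $\theta_k>0$ by Lemma~\ref{lem:value}(d). It is differentiable there by the chain rule, since neither $\theta_k$ nor $\theta_{k+1}$ lies in $\mathcal N$. Its derivative is therefore zero:
\[
\lambda_{i_k}(\theta_k)=\xi_k\Big[r_{a_k}d(\theta_{k+1})+\sum_jp_{a_k}(j)\lambda_j(\theta_{k+1})\Big].
\]
Given $z$, the history $(i_0,\dots,i_k)$ determines $a_k$, $\theta_{k+1}$ and $J_{k+1}$. Multiplying by $J_k$ and taking expectations gives
\[
\E_z[J_k\lambda_{i_k}(\theta_k)]=\E_z[J_{k+1}r_{a_k}d(\theta_{k+1})]+\E_z[J_{k+1}\lambda_{i_{k+1}}(\theta_{k+1})].
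\]
All terms are nonnegative, so $\E_z\sum_kJ_{k+1}r_{a_k}d(\theta_{k+1})\le\lambda_i(s)$. By monotonicity and Lemma~\ref{lem:value}(b),
\[
\sum_i\int_0^{T_0}\rho_i\lambda_i\,\dif s\le\sum_i\|\rho_i\|_\infty\big(V_i(0)-V_i(T_0)\big)\le C .
\]
Keep only the term $k=N^+-1$ and divide by the smallest positive reward. This gives
\begin{equation}\label{eq:budget}
\big\langle J_{N^+}\,d(\theta_{N^+})\big\rangle\le C .
\end{equation}

\emph{Step 2: an upper bound on $\langle\log J_N\rangle$.} We have
\[
\log J_N=\log\big(J_{N^+}d(\theta_{N^+})\big)+\log\frac1{d(T+H)}+\sum_{N\le k<N^+}\log\frac1{\xi_k}.
\]
The inequality $\log x\le x$ gives $\log(1/\xi_k)\le(\theta_k-T)+e^{T-\theta_k}/\xi_k$. There are at most $H/\delta$ indices with $N\le k<N^+$, and each has $0\le\theta_k-T\le H$. Indices with $l(a_k)=0$ contribute nothing to the sum. Hence
\[
\log J_N\le J_{N^+}d(\theta_{N^+})+\Lambda(T+H)+\frac{H^2}\delta+\sum_{k\ge N:\,l(a_k)\ne0}\frac{e^{T-\theta_k}}{\xi_k}.
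\]
The population totals of the first, third and fourth terms are bounded by \eqref{eq:budget}, Lemma~\ref{lem:recur} and \eqref{eq:inverse}, respectively. By Jensen's inequality and Lemma~\ref{lem:recur}, $\langle\Lambda(T+H)\rangle\le m\Lambda(T+C)$. Therefore
\begin{equation}\label{eq:logJ}
\langle\log J_N\rangle\le m\Lambda(T+C)+C .
\end{equation}

\emph{Step 3: the entropy identity.} By Lemma~\ref{lem:load}(a), $\Phi_l'\log X_l'=b_lX_l'\log X_l'$ almost everywhere, with $0\log0=0$. This function is bounded on $[0,T]$, so the following sums and integrals converge absolutely:
\[
\langle\log J_N\rangle=\Big\langle\sum_{k:\,\theta_k<T}\log\xi_k\Big\rangle
=\sum_{l=1}^Kb_l\int_0^TX_l'\log X_l'\,\dif t=\mathcal E(T)+b\cdot\big(w(T)-w(0)\big).
\]
Since $w$ is bounded, \eqref{eq:logJ} proves the inequality of the theorem. The last assertion follows by taking an envelope with $\limsup_T\Lambda(T)/T\le\kappa$.\qed

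\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

The first lemma holds for arbitrary discount functions.

\begin{lemma}\label{lem:window}
In a dynamic equilibrium, let $T_0<u<v$, and let $w^+$ be the coordinatewise maximum of $w$ on $[u,v]$. Then
\[
R_c(v)-R_c(u)\ge m_c\,g_c(w^+)\,(v-u)\,\frac{D_c(v)}{D_c(u)}-C .
\]
\end{lemma}

\begin{proof}
Since $g_c$ is bounded, we may assume that $v':=v-\bar\tau>u$. Put $\tau_a^+=\tau_a(w^+)\le\bar\tau$. For $t\in[u,v']$ and $a\in A_c$, Lemma~\ref{lem:value}(a) and monotonicity give
\[
V_{o(a)}(t)\ge r_aD(v)+\sum_jp_a(j)V_j(t+\tau_a^+).
\]
Let $y$ attain $g_c(w^+)$. Multiply by $y_a$, sum over $a$, and use that $y$ is a circulation:
\[
D(v)\,r\cdot y\le\sum_ay_a\sum_jp_a(j)\big[V_j(t)-V_j(t+\tau_a^+)\big].
\]
The integral of the bracket over $[u,v']$ equals $\int_u^{u+\tau_a^+}V_j-\int_{v'}^{v'+\tau_a^+}V_j$, which is at most $\tau_a^+(V_j(u)-V_j(v))$. Dividing by $\tau^+\cdot y$, we find
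\[
(v'-u)D(v)g_c(w^+)\le\max_j\big(V_j(u)-V_j(v)\big).
\]
By Lemma~\ref{lem:value}(b) and (c), the right side is at most $U_v(z)-U_u(z)+CD(u)$ for every optimal agent $z$ of type $c$. The difference $U_v(z)-U_u(z)$ is at most $D(u)$ times her expected undiscounted reward in $[u,v)$. Divide by $D(u)$ and integrate over the agents of type $c$.\qed
\end{proof}

Split $[T_0+1,T]$ into windows $I$ of length $L$, the last possibly shorter. Let $w_I^+$ be the coordinatewise maximum of $w$ on $I$. Sum Lemma~\ref{lem:window} over the windows, using $D(v)/D(u)\ge1-\log(D(u)/D(v))$. The logarithms telescope, and we obtain
\begin{equation}\label{eq:windows}
R_c(T)\ge m_c\sum_I|I|\,g_c(w_I^+)-C\Big(1+\frac TL+L\log\frac1{D_c(T)}\Big).
\end{equation}

\begin{lemma}\label{lem:lower}
Let the discount functions be regular with envelope $\Lambda$. Let $T\ge1$ and $\varepsilon=\Lambda(T)/T$. In every dynamic equilibrium,
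\[
e_c:=R_c(T)-m_c\int_0^Tg_c(w(t))\,\dif t\ \ge\ -CT\varepsilon^{1/4}.
\]
\end{lemma}

\begin{proof}
Since $g_c$ is bounded and $\Lambda\ge1$, we may assume that $T>T_0+1$ and $\varepsilon\le1$. Concavity gives $\Lambda(T+C)\le(1+C/T)\Lambda(T)$. So $\mathcal E(T)\le CT\varepsilon$ by Theorem~\ref{thm:entropy}.

From $\log\sqrt z\ge1-1/\sqrt z$ we get $h(z)\ge(\sqrt z-1)^2$. Hence $|z-1|^2\le2(z+1)h(z)$. By the Cauchy--Schwarz inequality,
\[
\int_0^T|w_l'|\,\dif t\le\Big(\int_0^T2(2+w_l')\,\dif t\Big)^{1/2}\Big(\int_0^Th(1+w_l')\,\dif t\Big)^{1/2}\le CT\varepsilon^{1/2}.
\]
Since $g_c$ is Lipschitz, $g_c(w_I^+)\ge g_c(w(t))-C\sum_l\int_I|w_l'|$ for every $t\in I$. Also $D_c\ge|D_c'|/\bar\beta$, so $\log(1/D_c(T))\le\Lambda(T)+\log\bar\beta\le CT\varepsilon$. Now \eqref{eq:windows} gives
\[
e_c\ge-C\big(1+T/L+LT\varepsilon^{1/2}\big).
\]
Take $L=\varepsilon^{-1/4}$, and note that $1\le T\varepsilon^{1/4}$.\qed
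\end{proof}

We now bound the rewards from above. Fix $w^\dagger\in\mathcal W^\dagger$. Every circulation $y$ of type $c$ satisfies $(r/g_c^\dagger-\tau(w^\dagger))\cdot y\le0$. By Farkas' lemma, there are numbers $\eta_j$ such that
\[
\frac{r_a}{g_c^\dagger}\le\tau_a(w^\dagger)+\eta_{o(a)}-\sum_jp_a(j)\eta_j\qquad(a\in A_c).
\]
Multiply by $F_a(T)$ and sum over all actions of all types. Using $R_c(T)\le\sum_{a\in A_c}r_aF_a(T)$ and the three inequalities of Lemma~\ref{lem:load}(c), we get
\begin{equation}\label{eq:upper}
\sum_c\frac{R_c(T)}{g_c^\dagger}\le\sum_at_aF_a(T)+\sum_lw_l^\dagger\Phi_l(T)+C\le mT+\int_0^Tb\cdot\big(w^\dagger-w(t)\big)\dif t+C .
\end{equation}
Put $\zeta_c(t)=g_c(w(t))/g_c^\dagger$ and
\begin{align*}
\Gamma(t)&=\sum_cm_c(\zeta_c(t)-1)+b\cdot(w(t)-w^\dagger)\\
&=\big[\Psi(w(t))-\Psi(w^\dagger)\big]+\sum_cm_c\big[\zeta_c(t)-1-\log\zeta_c(t)\big].
\end{align*}
Every bracket is nonnegative. Inequality \eqref{eq:upper} says that $\int_0^T\Gamma\,\dif t+\sum_ce_c/g_c^\dagger\le C$. With Lemma~\ref{lem:lower}, this gives
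\begin{equation}\label{eq:Gamma}
\int_0^T\Gamma\,\dif t\le CT\varepsilon^{1/4},\qquad|e_c|\le CT\varepsilon^{1/4}.
\end{equation}
As $\zeta_c$ is bounded, $(\zeta_c-1)^2\le C(\zeta_c-1-\log\zeta_c)$. By the Cauchy--Schwarz inequality, $\int_0^T|\zeta_c-1|\,\dif t\le CT\varepsilon^{1/8}$. Together with the bound on $e_c$, this proves the first claim of the theorem when $\varepsilon\le1$. When $\varepsilon>1$, the claim holds because $R_c(T)/T$ is bounded.

Suppose now that all exponents are $0$, and choose $\Lambda$ so that $\varepsilon\to0$. Then $R_c(T)/T\to m_cg_c^\dagger$. By \eqref{eq:Gamma}, the time average of $\Psi(w(t))-\min\Psi$ tends to $0$. Since $w$ is bounded and $\Psi$ is continuous, the time average of $\dist(w(t),\mathcal W^\dagger)$ also tends to $0$. By Lemma~\ref{lem:stat}, the time average of $b\cdot w(t)$ then tends to $b\cdot w^\dagger$.

Finally, $F(T)/T$ is bounded. Let $x$ be one of its limit points. By Lemma~\ref{lem:load}(c), each $x^c$ is a circulation, $Qx\le b$, and $\sum_at_ax_a\le m-b\cdot w^\dagger$. Since $R_c(T)$ differs from $\sum_{a\in A_c}r_aF_a(T)$ by a bounded amount, $r\cdot x^c=m_cg_c^\dagger$. The definition of $g_c$ then gives $\tau(w^\dagger)\cdot x^c\ge m_c$. Thus
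\[
m\le\tau(w^\dagger)\cdot x=\sum_at_ax_a+w^\dagger\cdot Qx\le m-w^\dagger\cdot(b-Qx)\le m .
\]
Equality holds throughout, so $(x,w^\dagger)$ satisfies Definition~\ref{def:stat}. Hence $x\in\mathcal X^\dagger$.\qed

\section{Proof of Theorem \ref{thm:poa}}\label{app:poa}

(a) Let $y^*$ attain $\OPT$. For $t\ge T_0$, Lemma~\ref{lem:load}(b) gives
\[
\tau(w(t))\cdot y^*=\sum_at_ay_a^*+w(t)\cdot Qy^*\le m+b\cdot w(t)\le2m .
\]
Hence $m\,g(w(t))\ge\OPT/2$ for $t\ge T_0$. Now apply Lemma~\ref{lem:lower}.

(b) Part (a) gives $\PoA(D,K)\le2$. For the reverse inequality, take one state, $m=1$ and $\eta\in(0,1)$. There are two actions, each with reward $1$. The first has execution time $\eta$ and uses resource $1$, with $b_1=1$. The second has execution time $1$ and uses no resource. The other resources are unused.

The rates $x=(1,0)$, with $w_1=1-\eta$ and all other waits zero, satisfy Definition~\ref{def:stat}. So $g^\dagger=1$. By Theorems~\ref{thm:exist} and~\ref{thm:conv}, a dynamic equilibrium exists and has $\SW=1$. The circulation $y=(1,1-\eta)$ shows that $\OPT\ge2-\eta$. Let $\eta\to0$.

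(c) Suppose that $|D'|\ge\beta D$ with $\beta>0$. Take $L>1$ so large that $L^2e^{-\beta(L-1)}<1$. Consider one state, $m=1$, and two actions that use no resource, with $(r_1,t_1)=(1,1)$ and $(r_2,t_2)=(L^2,L)$. For every $t$,
\[
V(t)\ge D(t+1)+V(t+1)>L^2D(t+L)+V(t+L).
\]
So the second action always has a positive gap. An equilibrium exists by Theorem~\ref{thm:exist}, and by Lemma~\ref{lem:value}(d) it uses only the first action. Thus $\SW=1$, while $\OPT=L$. Let $L\to\infty$.\qed

\section{Proof of Theorem \ref{thm:step}}\label{app:step}

\emph{Upper bound.} Let $y^*$ attain $\OPT$. By Lemma~\ref{lem:load}(b), every window $I$ in \eqref{eq:windows} satisfies $b_l(w_I^+)_l\le m$ for each $l$. Hence $\tau(w_I^+)\cdot y^*\le m+Km$, and so $m\,g(w_I^+)\ge\OPT/(K+1)$. Divide \eqref{eq:windows} by $T$ and let $T\to\infty$ with $L$ fixed. Since $\log(1/D(T))=o(T)$, we get $\SW\ge\OPT/(K+1)-C/L$. Now let $L\to\infty$.

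\emph{Lower bound.} Consider the game and the convoy profile of Section~\ref{sec:convoy}. Put $E_n=nK+1/B$ for $n\ge0$. By \eqref{eq:convoy}, every member of the convoy receives exactly $n$ unit rewards before time $E_n$. We show that no plan, started in state $0$ at any time $s\ge0$, receives more.

Define the \emph{progress} $\nu$ of a deviating agent as the number of ring actions she has completed plus $K$ times the number of outside actions she has completed. Her state is $\nu\bmod K$, and she has received $\lfloor\nu/K\rfloor$ unit rewards. The outside action is available only in state $0$, so her progress passes through every multiple of $K$. We claim that she reaches progress $\nu\ge K$ no earlier than time $\nu-K+1/B$.

This holds for $\nu=K$, since every action takes at least $1/B$. Suppose that it holds for some $\nu\ge K$. An outside action adds $K$ to both progress and time, so it preserves the claim. A ring action uses the queue $l$ that the convoy joins during $[\nu-K,\nu-K+1/B)$. Since $X_l$ is nondecreasing, she leaves this queue no earlier than
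\[
X_l(\nu-K+1/B)=\nu-K+1 .
\]
Her execution time is at least $1/B$, so the claim holds for $\nu+1$.

Consequently, her $(n+1)$st unit reward comes no earlier than $E_n$, which is after the $n$th unit reward of every member of the convoy. Under any discount function, her gain at any horizon is therefore at most the value of her first reward. This justifies the remark at the end of Section~\ref{sec:step}.

Now change the time coordinate by $t\mapsto1+(t-1/B)/K$. This divides the execution times by $K$, multiplies the supply rates by $K$, and keeps the starting times positive. It leaves $\OPT/\SW$ unchanged and sends $E_n$ to $n+1$. Let $n_k(\sigma)$ be the number of unit rewards that a plan $\sigma$ receives before the integer time $k\ge1$. We have shown that each convoy plan maximizes $n_k$ for all $k$ simultaneously. If $D$ is stepwise and $T\ge1$ is an integer, summation by parts gives
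\[
U_T(\sigma)=\sum_{k=1}^{T-1}\big(D(k-1)-D(k)\big)\,n_k(\sigma)+D(T-1)\,n_T(\sigma).
\]
All coefficients are nonnegative. So each convoy plan maximizes $U_T$ at every integer horizon, and no plan overtakes it. The convoy profile is thus a dynamic equilibrium. Letting $B\to\infty$ in \eqref{eq:ratio} gives $\PoA(D,K)\ge K+1$.\qed

\end{document}
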